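# A Short Analysis of Two Scale Adaptive Batching via Squared Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Enlarging the mini-batch lets stochastic gradient descent converge exactly under a constant step-size. The two scale adaptive (TSA) scheme of Gao, Koppel and Ribeiro enlarges it whenever a deterministic counter is about to drop below the noise level. Their main result gives the convergence, rate and sample complexity of TSA on strongly convex problems. We derive all three from one observation: the counter is itself an upper bound on the expected error. Once a gradient step is known to contract the error by $(1-\ell/L)^2$ rather than $1-\ell/L$, the observation is a one-line induction that covers every variant of the scheme. The proof is self-contained. It also removes the growing prefactor from the rate of the prior scheme and an iterated logarithm from its sample complexity.

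**Index Terms.** Stochastic optimization, stochastic gradient descent, adaptive batch-size, sample complexity.

## I. Introduction

Estimation and learning problems often require minimizing an expected cost that can only be observed through samples. Stochastic gradient descent (SGD) [2] is the usual method. With a constant step-size and batch-size it makes fast initial progress, and then stalls at a level set by the sampling noise.

Growing the batch lowers this level. Friedlander and Schmidt [3], Byrd et al. [4], and Bottou, Curtis and Nocedal [5] show that geometric growth gives linear convergence on strongly convex problems. Lei and Shanbhag [6] analyze such schedules in mean-squared distance. Gao, Koppel and Ribeiro [1] propose the TSA scheme, which holds the batch-size fixed in stages and has a *post* and a *prior* variant. Their main result has three parts: exact convergence, its rate, and a saving in samples over SGD [1, Theorems 1–3].

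The function-value analyses in [1], [3] contract the error by $\rho=1-\ell/L$ per step, where $\ell$ and $L$ are the strong convexity and smoothness constants. Within a stage, the TSA counter shrinks by exactly the same factor, so no margin is left to absorb the noise. For this reason [1] unrolls the recursion, carries a residual from every stage, and treats the two variants separately. The shorter inductions of [3, Theorems 2.2–2.3] and [5, Theorem 5.1] create a margin by aiming at a rate slower than $\rho^k$. That suffices for convergence, but it does not reach the rate of the prior scheme.

The missing margin is supplied by the gradient step, whose true contraction factor is $\rho^2$. One factor $\rho$ keeps pace with the counter, and the other pays for the noise. The factor $\rho^2$ is due to Taylor, Hendrickx and Glineur [7, Theorem 3.3], and the intermediate inequality (13) below is a case of Zhang and Zhang [8, Lemma 3.1]. Both papers use interpolation inequalities, whereas we derive what is needed directly from the assumptions. Induction against a target sequence is the device of [3], [5]. Our contribution is to combine the two, with the TSA counter as the target. The unrolled sums, the stage residuals and the separate arguments for each variant then disappear.

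Section II states the assumptions. Section III gives the one-step estimate, the scheme and the counter bound. Section IV deduces the three parts of the main result, which Table I summarizes, and Section V concludes. The complete proof is in Appendices A–E. Appendix F is not part of it, and shows that two conventions of [1] cannot be dropped.

**Table I.** Bounds for convex TSA. Here $k$ is the iteration, $t$ the stage and $D$ the initial error. The constants $A$ and $\Lambda$ are defined in (6) and (11), and $C=\frac{m}{m-1}\lceil A\rceil$.

| Quantity | In [1] | Here |
|---|---|---|
| Error, post | $\mathcal O(2^t\rho^k)$ | $2^t\rho^kD$ |
| Error, post with multiplication | $\mathcal O(m^{-k/A})$ | $2m^{-k/A}D$ |
| Error, prior | $\mathcal O(t\rho^k)$ | $\rho^kD$ |
| Error, prior with multiplication | $\mathcal O(k\rho^k/A)$ | $\rho^kD$ |
| Numerator of the sample ratio | $C+1+\Lambda$ | $C$ |

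## II. Problem Formulation

We minimize $F(\mathbf x)=\mathbb E[f(\mathbf x,\boldsymbol\xi)]$ over $\mathbf x\in\mathbb R^p$ using unbiased sample gradients. The hypotheses are those of [1], and norms are Euclidean.

**Assumption 1.** The gradient $\nabla F$ is $L$-Lipschitz.

**Assumption 2.** For every $\mathbf x$, the variances of the components of $\nabla f(\mathbf x,\boldsymbol\xi)$ sum to at most $w$.

**Assumption 3.** The function $F$ is $\ell$-strongly convex.

We take $0<\ell<L$ and $w>0$, so that the logarithms in [1] and below are defined. Iteration $k\ge1$ of SGD averages the gradients of $b_k$ fresh independent samples and uses the step-size $1/L$:

$$
\mathbf x_k=\mathbf x_{k-1}-\tfrac1L\big(\nabla F(\mathbf x_{k-1})+\mathbf e_k\big),\qquad
\mathbb E[\mathbf e_k\mid\mathbf x_{k-1}]=\mathbf 0,\qquad
\mathbb E\big[\|\mathbf e_k\|^2\mid\mathbf x_{k-1}\big]\le\frac w{b_k}. \tag{1}
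$$

With $\mathbf x^*$ the minimizer, write

$$
\delta(\mathbf x)=F(\mathbf x)-F(\mathbf x^*),\qquad \Delta_k=\mathbb E[\delta(\mathbf x_k)],\qquad D=\delta(\mathbf x_0),\qquad \rho=1-\ell/L .
$$

Assumptions 1 and 3 enter only through the usual quadratic bounds

$$
\frac\ell2\|\mathbf z-\mathbf x\|^2\le F(\mathbf z)-F(\mathbf x)-\nabla F(\mathbf x)^\top(\mathbf z-\mathbf x)\le\frac L2\|\mathbf z-\mathbf x\|^2 . \tag{2}
$$

Minimizing the resulting lower bound on $F(\mathbf z)$ over $\mathbf z$ gives the Polyak–Łojasiewicz inequality

$$
\|\nabla F(\mathbf x)\|^2\ge2\ell\,\delta(\mathbf x). \tag{3}
$$

## III. Adaptive Batching under Squared Contraction

We first estimate one step of SGD with an arbitrary batch-size.

**Proposition 1.** *Under Assumptions 1–3, the iterates (1) satisfy*

$$
\Delta_k\le\rho^2\Delta_{k-1}+(1-\rho)\frac{w}{2\ell b_k}. \tag{4}
$$

*Proof.* See Appendix A.

The noise term is the same as in the classical recursion. Only the contraction factor has changed.

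### A. The TSA Scheme and Its Counter

Stage $t=0,1,\dots$, called the $t$-th inner time-scale in [1], uses the batch-size $n_t$. This grows by addition, $n_{t+1}=n_t+\beta$ with $\beta\ge1$, or by multiplication, $n_{t+1}=mn_t$ with $m>1$. The noise level of stage $t$ is $v_t=w/(2\ell n_t)$, and as in [1] we assume $D\ge v_0$.

Put $\sigma=2$ for the post scheme and $\sigma=1$ for the prior scheme. The stopping rules [1, (14) and (19)] say that stage $t$ consists of the iterations $T_{t-1}<k\le T_t$, where $T_{-1}=0$ and

$$
T_t=\max\{k:\ \sigma^t\rho^kD\ge v_t\}. \tag{5}
$$

The $T_t$ are finite and nondecreasing, and they tend to infinity. The duration of stage $t$ is $K_t=T_t-T_{t-1}$. Under multiplication, taking logarithms in (5) gives

$$
T_t=\lfloor c+tA\rfloor,\qquad A=\log_\rho\frac1{\sigma m},\qquad c=\log_\rho\frac{v_0}{D}\ge0. \tag{6}
$$

Let $t(k)$ be the stage containing iteration $k$, with $t(0)=0$. The *counter* is $q_k=\sigma^{t(k)}\rho^kD$. It is the variable $Q_1$ of [1, Algorithm 1]. Since $t(k)$ is nondecreasing and $k\le T_{t(k)}$,

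$$
\rho\,q_{k-1}\le q_k\qquad\text{and}\qquad v_{t(k)}\le q_k . \tag{7}
$$

**Proposition 2.** *Under Assumptions 1–3, for both schemes, both growth rules and all $k\ge1$,*

$$
\Delta_k\le\rho\,q_k+(1-\rho)\,v_{t(k)}\le q_k . \tag{8}
$$

*Proof.* See Appendix B.

**Remark 1.** In [1] every $K_t$ is required to be positive. We need this only for the sample complexity, and elsewhere an empty stage is simply skipped. When all stages are nonempty, the pseudo-code of [1] follows (5) with a strict inequality, which changes none of our bounds. Otherwise it lags behind (5), because it enlarges the batch at most once per iteration. Theorem 1 below holds even then: since $b_k\to\infty$, (4) shows that $\Delta_k$ is bounded and that $\limsup\Delta_k\le\rho^2\limsup\Delta_k$.

## IV. Performance Analysis

We now read the convergence, rate and sample complexity from (8). The theorems are numbered as in [1], and Assumptions 1–3 are in force.

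**Theorem 1.** *For the post and the prior schemes, with either growth rule,*

$$
\lim_{k\to\infty}\mathbb E[F(\mathbf x_k)-F(\mathbf x^*)]=0,\qquad \lim_{k\to\infty}\mathbb E\|\mathbf x_k-\mathbf x^*\|=0 .
$$

*Proof.* See Appendix C.

The counter also gives the speed of convergence, with explicit constants.

**Theorem 2.** *With either growth rule, the prior scheme satisfies $\Delta_k\le\rho^kD$ and the post scheme satisfies $\Delta_k\le2^{t(k)}\rho^kD$. With multiplication, the post scheme satisfies $\Delta_k\le2m^{-k/A}D$.*

*Proof.* See Appendix D.

These bounds imply all four rates of [1, Theorem 2], as Table I shows.

**Remark 2.** The statement of [1, Theorem 1] uses the words "almost surely" and explains them by the two limits above. Convergence of almost every sample path holds as well for the prior scheme, and for the post scheme with multiplication. Indeed, Theorem 2 then gives $\mathbb E\sum_k\delta(\mathbf x_k)<\infty$. For the post scheme with addition it can fail (Appendix F), so there the theorem must be read as convergence in mean.

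We turn to the number of samples needed to reach $\Delta_k\le\epsilon$, where $0<\epsilon<2D$. The baseline of [1] is SGD with a fixed batch-size $n\ge w/(\ell\epsilon)$, run for $k_\epsilon=\lceil\log_\rho(\epsilon/2D)\rceil$ iterations. If TSA uses $N$ samples, the ratio of the two costs is $\gamma=N/(nk_\epsilon)$.

**Theorem 3.** *Run either scheme with multiplication, $n_0=1$ and nonempty stages. Let $t$ be the first stage with $n_t\ge w/(\ell\epsilon)$. At the end of this stage the expected error is at most $\epsilon$, and*

$$
N\le K_0+\frac m{m-1}\lceil A\rceil\,n_t . \tag{9}
$$

*Consequently,*

$$
\gamma\le\frac{n_t}{n}\cdot\frac{\frac m{m-1}\lceil A\rceil}{k_\epsilon}+\frac{K_0\ell}{w}\,\epsilon . \tag{10}
$$

*Proof.* See Appendix E.

The comparison in [1, Appendix F] gives both methods the same final batch-size, $n=n_t$, and concludes that

$$
\gamma\le\frac{\frac m{m-1}\lceil A\rceil+1+\Lambda}{k_\epsilon}+\mathcal O(\epsilon),\qquad
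\Lambda=\begin{cases}0&\text{(post)},\\[2pt] \Big\lceil\log_\rho\dfrac1{\log_m\lceil w/(\ell\epsilon)\rceil+1}\Big\rceil&\text{(prior)}.\end{cases} \tag{11}
$$

This is [1, Theorem 3]. It follows from (10) because $1+\Lambda>0$. So does [1, Corollary 2], because for the post scheme with $m=2$ we have $2\lceil A\rceil\le\lceil2A\rceil+2=\lceil\log_\rho(\rho^2/16)\rceil$. In [1], the terms $1+\Lambda$ pay for running the last stage beyond its stopping rule. Theorem 3 needs no such extra iterations.

**Remark 3.** For any $n\ge w/(\ell\epsilon)$, the choice of $t$ gives $n_t\le mn$. Thus (10) yields $\gamma=\mathcal O(1/\log(1/\epsilon))$ for both schemes without the convention $n=n_t$. For the prior scheme $\Lambda\to\infty$ as $\epsilon\to0$, so (11) itself holds without the convention. For the post scheme, the constant in (11) can fail without it (Appendix F).

**Remark 4.** Reference [1] also adapts TSA to non-convex problems. There $b_k\to\infty$ for both schemes, and the prior rule enforces $w/b_k\le2LD/k$. The right inequality in (12) below does not use convexity. Setting $\mathbf u=-\mathbf e_k/L$ in it, taking expectations and telescoping as in [9] gives

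$$
\min_{i<k}\mathbb E\|\nabla F(\mathbf x_i)\|^2\le\frac1k\Big(2LD+\sum_{j=1}^k\frac w{b_j}\Big).
$$

For the prior scheme the right side is at most $2LD(2+\ln k)/k$, which is [1, Theorem 5]. For both schemes it tends to zero, which is what the proof of [1, Theorem 4] establishes. That theorem is displayed for the last iterate instead of the best one, and we make no claim about that form.

## V. Conclusions

On strongly convex problems, the counter that schedules the TSA batches also bounds the expected error. The reason is that a gradient step contracts the error by $\rho^2$, while the counter shrinks no faster than $\rho$ per step. Convergence, rates and sample complexity follow from this one bound for both variants. In particular, the prior scheme has error at most $\rho^kD$, and with multiplication both schemes reach accuracy $\epsilon$ with $\mathcal O(1/\epsilon)$ samples.

## Appendix A: Proof of Proposition 1

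Let $\mathbf x=\mathbf x_{k-1}$, and let $\mathbf y=\mathbf x-\nabla F(\mathbf x)/L$ be the noiseless step. For any $\mathbf u$, the lower bound in (2) centered at $\mathbf y$ and the upper bound centered at $\mathbf x$ give

$$
\delta(\mathbf y)+\nabla F(\mathbf y)^\top\mathbf u+\frac\ell2\|\mathbf u\|^2\ \le\ \delta(\mathbf y+\mathbf u)\ \le\ \delta(\mathbf x)-\frac{\|\nabla F(\mathbf x)\|^2}{2L}+\frac L2\|\mathbf u\|^2 . \tag{12}
$$

Choosing $\mathbf u=\nabla F(\mathbf y)/(L-\ell)$ yields

$$
\delta(\mathbf y)+\frac{\|\nabla F(\mathbf y)\|^2}{2(L-\ell)}\le\delta(\mathbf x)-\frac{\|\nabla F(\mathbf x)\|^2}{2L}. \tag{13}
$$

By (3), the left side is at least $\delta(\mathbf y)/\rho$ and the right side is at most $\rho\,\delta(\mathbf x)$. Hence $\delta(\mathbf y)\le\rho^2\delta(\mathbf x)$.

Since $\mathbf x_k=\mathbf y-\mathbf e_k/L$, the upper bound in (2) centered at $\mathbf y$, together with (1), gives $\mathbb E[\delta(\mathbf x_k)\mid\mathbf x]\le\delta(\mathbf y)+w/(2Lb_k)$. Take expectations and use $1/L=(1-\rho)/\ell$. ∎

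## Appendix B: Proof of Proposition 2

We have $\Delta_0=q_0$. If $\Delta_{k-1}\le q_{k-1}$, then (4) and (7) give

$$
\Delta_k\le\rho^2q_{k-1}+(1-\rho)v_{t(k)}\le\rho\,q_k+(1-\rho)v_{t(k)}\le q_k . \qquad∎
$$

## Appendix C: Proof of Theorem 1

If iteration $k$ lies in stage $t\ge1$, then $k>T_{t-1}$, so (8) and (5) give $\Delta_k\le q_k<\sigma v_{t-1}$. Every stage is finite and $v_t\to0$, so $\Delta_k\to0$. By Jensen's inequality and (2) centered at $\mathbf x^*$, we get $\mathbb E\|\mathbf x_k-\mathbf x^*\|\le\sqrt{2\Delta_k/\ell}\to0$. ∎

## Appendix D: Proof of Theorem 2

The first two bounds restate $\Delta_k\le q_k$. For the post scheme with multiplication, (6) gives $t(k)\le1+k/A$ and $\rho^k=(2m)^{-k/A}$. Therefore $q_k\le2^{1+k/A}(2m)^{-k/A}D=2m^{-k/A}D$. ∎

## Appendix E: Proof of Theorem 3

Let $k=T_t$, the last iteration of stage $t$. Maximality in (5) gives $\rho q_k\le v_t$, so (8) gives $\Delta_k\le2v_t\le\epsilon$. By (6), $K_s\le\lceil A\rceil$ for $s\ge1$. Hence

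$$
N=K_0+\sum_{s=1}^tK_sm^s\le K_0+\frac m{m-1}\lceil A\rceil\,m^t,
$$

which is (9). Dividing by $nk_\epsilon$ and using $nk_\epsilon\ge w/(\ell\epsilon)$ in the first term gives (10). ∎

## Appendix F: Examples for Remarks 2 and 3

Both examples run the post scheme on $F(r,s)=r^2/2+s^2$ from $\mathbf x_0=(2,0)$, with $n_0=1$ and $w=1$. Then $\ell=1$, $L=2$, $\rho=1/2$ and $D=2$. If the gradient error is $(0,e)$, a step maps $(r,s)$ to $(r/2,-e/2)$.

**Sample paths need not converge under addition.** Let $\beta=1$. By (5), $T_t=t+2+\lfloor\log_2(t+1)\rfloor$. So all stages are nonempty and $b_k/k\to1$.

Put $\mathbf z_k=(2^{1-k},0)$. For $k\ge1$, choose smooth functions $\psi_k$ with disjoint compact supports inside the strip $|s|<1/2$, such that $\|\nabla\psi_k\|\le1$ and $\nabla\psi_k(\mathbf z_{k-1})=(0,1)$. Rescaled translates of one suitable bump function will do.

Let $\boldsymbol\xi=(\xi_k)_{k\ge1}$ have independent entries, where $\xi_k$ takes each of the values $\pm b_k$ with probability $1/(2b_k^2)$ and is zero otherwise. Define

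$$
f(\mathbf x,\boldsymbol\xi)=F(\mathbf x)+\sum_{k\ge1}\xi_k\psi_k(\mathbf x).
$$

Since $\sum_kb_k^{-2}<\infty$, the sum almost surely has finitely many nonzero terms, so $f$ is smooth. Its gradient is unbiased, and Assumption 2 holds with $w=1$ because the supports are disjoint.

Let $J_k$ be the average of the entry $\xi_k$ over the $k$-th batch. The $J_k$ are independent integers. Considering batches with exactly one nonzero value of $\xi_k$ gives

$$
\mathbb P(J_k\ne0)\ge b_k^{-1}(1-b_k^{-2})^{b_k-1}\ge\frac1{2b_k}.
$$

By the second Borel–Cantelli lemma, almost surely $J_k\ne0$ infinitely often. By induction, $\mathbf x_k=\mathbf z_k-(0,J_k/2)$ if $\mathbf x_{k-1}=\mathbf z_{k-1}$. Otherwise $\mathbf x_{k-1}$ lies outside the strip and $\mathbf x_k=\mathbf z_k$. Whenever $J_k\ne0$, one of $\mathbf x_{k-1}$ and $\mathbf x_k$ therefore has norm at least $1/2$. Almost surely, $\mathbf x_k$ does not converge to $\mathbf x^*=\mathbf 0$.

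**The post bound in (11) can fail when $n\ne n_t$.** Let $f=F+\xi s$ with $\xi$ a uniform random sign, so that $\Delta_k\ge1/(4b_k)$. Take $m=64$, which gives $A=7$. Let $\epsilon=1/(5\cdot64^j)$ and $n=w/(\ell\epsilon)=5\cdot64^j$.

Reaching $\Delta_k\le\epsilon$ requires a batch larger than $64^j$, and hence one of size at least $64^{j+1}=12.8\,n$. Thus $\gamma\ge12.8/k_\epsilon$, whereas the numerator in (11) is less than $8.2$. As $j\to\infty$, the gap is at least of order $1/\log(1/\epsilon)$, which is not $\mathcal O(\epsilon)$.
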